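# One Sketch Up, a Few Scalars Down: The Communication Limit of Federated Linear Contextual Bandits with Low Local Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The FSCLB algorithm of Yang, Xie, Liu and Lian lets $M$ agents learn a $d$-dimensional linear bandit by exchanging $l\times d$ sketches with a server. Its analysis allows $\widetilde O(dM)$ sketches per agent in each direction. We determine how far this cost can be reduced when the arms of each agent span at most $l$ dimensions, while the arms of all agents may span $\mathbb R^d$. Our main result is an asymmetric lower bound for arbitrary interactive protocols. If agents upload $a$ bits and download $b$ bits on average, then even with two arms the regret is $\widetilde\Omega(\min\{\sqrt{MlT},\sqrt{dT/\phi}\})$, where $\phi=\min\{1,\ a/(ld)+b/d^2\}$. Thus, when $Ml\gg d$, centralized regret requires the average agent either to upload a whole sketch or to download a whole $d\times d$ matrix. We also give a matching fully asynchronous algorithm. Each agent makes $O(l\log T)$ contacts, and at each one it uploads two vectors and downloads one scalar. The leading regret term is $\widetilde O(\sqrt{dT})$ for two arms and $\widetilde O(\sqrt{ldT})$ for arbitrary decision sets, with no dependence on the global spectral tail.

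## 1 Introduction

In a contextual linear bandit, a learner repeatedly chooses a feature vector whose expected reward is linear in an unknown parameter [2]. In the federated version, many agents face the same parameter and cooperate through a server. Standard algorithms exchange $d\times d$ covariance matrices [3, 4, 5], which is expensive in high dimension.

Yang et al. [1] reduce this cost by sketching twice. Each agent compresses its data to $l$ rows before uploading. The server compresses the merged data to $l$ rows again, so that the download is equally small. Their algorithm, FSCLB, has regret $\widetilde O((\sqrt d+\sqrt{M\varepsilon_l})\sqrt{lT})$, where $\varepsilon_l$ measures the spectral tail of the global covariance matrix.

The two sketches need different assumptions. The first is lossless when each agent's own data have low rank. The second is lossless only when the pooled data do. If agents have narrow but different interests, only the first condition holds. Then $\varepsilon_l$ can grow linearly in $T$, and so does the regret bound. Yet collaboration is valuable in this case: with two arms, isolated agents incur regret about $\sqrt{MlT}$, while a centralized learner incurs about $\sqrt{dT}$.

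We ask what must be uploaded and what must be downloaded under this *local rank* condition. Our contributions are as follows.

**Lower bounds.**

1. *The uploaded sketch is necessary.* Centralized regret requires $\widetilde\Omega(ld)$ uploaded bits per agent, unless agents download $\widetilde\Omega(d^2)$ bits.
2. *Less than one sketch gives no gain.* With $o(ld)$ bits per agent in total, the worst-case regret is $\Omega(\sqrt{MlT})$. The same holds with $o(l)$ downloaded bits or $o(l)$ contacts per agent.

**Algorithmic framework.**

1. *A local trigger.* An agent communicates when its data are new relative to its own history. This takes $O(l\log T)$ contacts and about one sketch of upload over the whole horizon.
2. *A scalar download.* The downloaded sketch is unnecessary. The server returns its prediction for one row, and the agent regresses on these predictions.

**Table 1: Summary of results.** Costs are per agent over all $T$ rounds. Logarithmic factors and lower-order regret terms are omitted. Here $\kappa\le l$ bounds the dimension of one decision set, so $\kappa\le2$ for two arms.

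| Method | Regret | Contacts | Upload | Download |
|---|---|---|---|---|
| FedLinUCB [3] | $d\sqrt T$ | $dM$ | $d^3M$ | $d^3M$ |
| FedSupLinUCB [4], finitely many arms | $\sqrt{dT}$ | $dM$ | $d^3M$ | $d^3M$ |
| FSCLB [1] | $(\sqrt d+\sqrt{M\varepsilon_l})\sqrt{lT}$ | $dM$ | $ld^2M$ | $ld^2M$ |
| **Theorem 5.2**, local rank $l$ | $\sqrt{\kappa dT}$ | $l$ | $ld$ | $l$ |
| **Necessary by Theorem 5.1**, two arms, $Ml\gg d$ | target $\sqrt{dT}$ | $l$ | $ld$, unless the download is $d^2$ | $l$ |

## 2 Related Work

**Federated contextual linear bandits.** Wang et al. [5] treat synchronous agents. He et al. [3] and Fan et al. [4] treat fully asynchronous agents with $\widetilde O(dM^2)$ contacts in total. The closest lower bound we know is that of Amani et al. [6], who show that $\Omega(d)$ bits per agent are necessary with stochastic contexts. Salgia and Zhao [7] study bit costs for a fixed action set, where the dependence on $d$ is also linear. Min et al. [8] prove that $\Omega(dM)$ contacts are necessary in linear MDPs. Our $\Omega(l)$ bounds on downloads and contacts are simple analogues of [6, 8]. The new lower bounds are the product $ld$ and its persistence under subquadratic downloads.

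**Sketch bandits.** FSCLB builds on the Frequent Directions bandits of [10, 11]. Li et al. [9] use leverage sampling in distributed kernel bandits, at a cost governed by the global information gain. Our algorithm borrows online row sampling from [12], the pairing of exact gradients with sampled curvature from [13], and the reduction from bandits to regression from [14, 15].

**Communication complexity.** Separate budgets for the two directions go back to Miltersen et al. [20]. Our Lemma A.1 is an asymmetric form of the Gap-Hamming bound [16, 17]. Its one-column case is essentially the correlation inequality of Hadar et al. [18], for which we give a short direct proof. We also use information direct sums [21] and the additivity of Fisher information across the parties of a protocol [19].

## 3 Preliminaries

### 3.1 Notation and Definition

We write $\|x\|_A^2=x^\top Ax$. An unmarked norm is the Euclidean or operator norm. The letters $c$ and $C$ denote positive absolute constants that may change between lines. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides logarithmic factors.

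### 3.2 Problem Setting

**Federated contextual bandits.** An instance consists of a parameter $\theta\in\mathbb R^d$ and a sequence $(m_t,D_t)_{t\le T}$, fixed in advance and unknown to the learners. In round $t$, agent $m_t\in[M]$ sees the compact set $D_t$, plays $x_t\in D_t$, and receives $r_t=\langle x_t,\theta\rangle+\eta_t$. We define
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_{x\in D_t}\langle x,\theta\rangle-\langle x_t,\theta\rangle\Big).$$

**Assumption 3.1.** The parameter and all arms have norm at most $1$. The noises are independent and centered, with variance at most $1$.

**Local rank.** An instance has *local rank* $l$ if the arms offered to each agent span at most $l$ dimensions. It has *global rank* $r$ if all offered arms together span at most $r$ dimensions. The subspaces are not known in advance. We let $\kappa\ge 1$ be a known bound on $\dim\operatorname{span}D_t$.

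**Communication model.** As in [1, 3], agents talk only to the server, and only the active agent may open a contact. A contact is an interactive exchange of bits. The bits exchanged so far with that agent determine who speaks next and when the contact ends. Shared randomness and unlimited computation and memory are allowed.

So that timing is not a free channel, each contact is charged $\lceil\log_2T\rceil$ uploaded bits for its round number. Charging one bit instead changes the upload cost by at most this factor.

An *$(a,b,q)$-protocol* uploads at most $Ma$ bits, downloads at most $Mb$ bits, and makes at most $Mq$ contacts in total. These limits hold for all coin outcomes and all real reward sequences.

## 4 Algorithm

Assume $T\ge\max\{M,d,2\}$. Set $\alpha=1/100$ and $\rho=1/(100T^2)$. The map $\mathrm{Rd}$ rounds each coordinate, independently and without bias, to an adjacent multiple of $\rho$.

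> **Algorithm 1: Operations of an agent** (parameter $\gamma>0$)
>
> Start with $A=I/M$, $w=0$ and an empty batch $B$. In each active round $t$:
>
> 1. If some arm has $\|x\|_{A^{-1}}^2>\alpha$, play it and set $(\bar x_t,\bar r_t)=\sqrt\alpha\,(x_t,r_t)/\|x_t\|_{A^{-1}}$. Call this round *forced*.
> 2. Otherwise, draw $x_t$ from a distribution $\nu$ on $D_t$ maximizing $\mathbb E_\nu\langle x,w\rangle+\gamma^{-1}\ln\det\mathbb E_\nu[xx^\top]$, with the determinant taken on $\operatorname{span}D_t$. Set $(\bar x_t,\bar r_t)=(x_t,r_t)$.
> 3. Add $t$ to $B$ and let $L=\sum_{j\in B}\|\bar x_j\|_{A^{-1}}^2$. If $L<\alpha$, end the round.
> 4. Draw $J\in B$ with probability $\|\bar x_J\|^2_{A^{-1}}/L$, and let $z^0=\sqrt L\,\bar x_J/\|\bar x_J\|_{A^{-1}}$. Upload
> $$z=\mathrm{Rd}(z^0),\qquad h=\mathrm{Rd}\Big(\sum_{j\in B}\bar x_j(\bar r_j-\langle\bar x_j,w\rangle)+z\langle z,w\rangle\Big).$$
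> 5. Download $y$. Update $A\leftarrow A+zz^\top$ and then $w\leftarrow w+A^{-1}z(y-\langle z,w\rangle)$. Empty $B$.

> **Algorithm 2: Operations of the server**
>
> Start with $V=I$ and $f=0$. On receiving $(z,h)$, update $V\leftarrow V+zz^\top$ and $f\leftarrow f+h$. Return $y=\mathrm{Rd}(\langle z,V^{-1}f\rangle)$.

### 4.1 Local Trigger and Data Upload

The matrix $z^0z^{0\top}$ is an unbiased estimate of the batch covariance. The vector $h$ keeps every reward of the batch. Because $h$ uses residuals, the sampling error multiplies $w-\theta$ rather than $\theta$. It therefore shrinks as the agent learns.

### 4.2 Scalar Download

The agent runs ridge regression with the server's predictions as labels. Its cumulative error is bounded by a constant times the server's. The server's error, in turn, is bounded by the statistical error plus a small multiple of the agents' error. Combining the two gives the following lemma, in which $w_t$ is the vector used in round $t$.

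**Lemma 4.1.** On every instance, $\mathbb E\sum_{t=1}^T\langle\bar x_t,w_t-\theta\rangle^2\le Cd\ln T$.

### 4.3 Computation and Communication

Every contact multiplies $\det A$ by a constant greater than one. Under local rank $l$, this leads to $O(l\log T)$ contacts per agent. The agent can store $A$ through its uploaded rows and choose $J$ by reservoir sampling, so it keeps $\widetilde O(ld)$ numbers. Unlike in FSCLB, the server stores a full matrix, but it never transmits it.

To make the budgets hold on every execution, the *capped* algorithm clips transmitted numbers to $[-T^C,T^C]$ and allows each agent at most $Cl\ln T$ contacts.

## 5 Regret Analysis

**Theorem 5.1 (lower bound).** Let $d\ge C$, $1\le l\le d$ and $T\ge CMl^2d\ln^5(Md)$. Fix any $(a,b,q)$-protocol. Let $\mathcal R$ be its worst-case expected regret over instances with local rank $l$, at most two arms per round, and standard Gaussian noise.

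(i) With $\phi=\min\{1,\frac a{ld}+\frac b{d^2}\}$,
$$\mathcal R\ge c\min\left\{\sqrt{MlT},\ \sqrt{\frac{dT}{\phi\ln(e/\phi)}}\right\}.$$

(ii) If $a+b\le cld$, or if $\min\{b,q\}\le cl$, then $\mathcal R\ge c\sqrt{MlT}$.

**Theorem 5.2 (upper bound).** With $\gamma=\sqrt{\kappa T/(d\ln T)}$, the capped algorithm is an $(a,b,q)$-protocol with
$$a=O(ld\ln^2T),\qquad b=O(l\ln^2T),\qquad q=O(l\ln T).$$
On every instance of local rank $l$,
$$\mathbb E\,\mathrm{Regret}(T)=O\big(\sqrt{\kappa dT\ln T}+Ml\ln T\big).$$

The ambient dimension can be replaced by the global rank.

**Corollary 5.3.** Consider instances of local rank $l$ and global rank $r$, where $l\le r$ and $C\le r\le d$. Let $T\ge\max\{d,\ M^2l^2,\ CMl^2r\ln^5(Mr)\}$.

(a) Expected regret $\widetilde O(\sqrt{\kappa rT})$ is attainable with $a=\widetilde O(lr)$ and $b,q=\widetilde O(l)$.

(b) Suppose a protocol has expected regret at most $F\sqrt{rT}$ on all such instances with at most two arms, where $1\le F\le c\sqrt{Ml/r}$. Then $b,q\ge cl$ and
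$$\frac a{lr}+\frac b{r^2}\ge\frac c{F^2\ln(eF)}.$$

**Remark 5.1.** FSCLB's bound $\widetilde O(\sqrt{ldT})$ concerns the case $r=l$, and its total communication bound is $\widetilde O(ld^2M^2)$. By Corollary 5.3(a), $\widetilde O(Ml^2)$ bits already give regret $\widetilde O(l\sqrt T)$ on instances of global rank $l$. By Theorem 5.1(ii) in dimension $l\ge C$, fewer than $cMl^2$ bits force regret $c\sqrt{MlT}$. This exceeds FSCLB's bound once $M/d$ exceeds a logarithmic factor. In that range, the total communication needed for FSCLB's guarantee is $\widetilde\Theta(Ml^2)$.

The lower bound uses $l$ phases. In each phase, a new part of $\theta$ becomes relevant. It lies in a random subspace of dimension about $d/l$, and each agent receives one new arm. The server needs the projection of that arm onto the subspace. The agent can upload the arm, at a cost of about $d$ bits, or download the subspace, at a cost of about $d^2/l$ bits. We show that interaction offers nothing substantially cheaper, and that the costs add over the phases. All proofs are in the Appendix.

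## 6 Conclusion

Under low local rank, centralized regret is attainable with one sketch of upload and about $l$ scalars of download per agent, up to logarithmic factors. For two arms and $Ml\gg d$, both amounts are optimal among protocols whose downloads are well below $d^2$.

Our upper bound assumes that the decision sets and activation order are fixed in advance. The lower bound therefore also holds against adaptive environments, but we have not extended the algorithm to them. We also leave open whether Theorem 5.1(i) is tight for every intermediate value of $\phi$.

## References

[1] H. Yang, H. Xie, X. Liu, D. Lian. Scaling federated linear contextual bandits via sketching. arXiv:2605.00500, 2026.

[2] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[3] J. He, T. Wang, Y. Min, Q. Gu. A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. NeurIPS, 2022.

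[4] L. Fan, R. Zhou, C. Tian, C. Shen. Federated linear bandits with finite adversarial actions. NeurIPS, 2023.

[5] Y. Wang, J. Hu, X. Chen, L. Wang. Distributed bandit learning: near-optimal regret with efficient communication. ICLR, 2020.

[6] S. Amani, T. Lattimore, A. György, L. F. Yang. Distributed contextual linear bandits with minimax optimal communication cost. ICML, 2023.

[7] S. Salgia, Q. Zhao. Distributed linear bandits under communication constraints. ICML, 2023.

[8] Y. Min, J. He, T. Wang, Q. Gu. Cooperative multi-agent reinforcement learning: asynchronous communication and linear function approximation. ICML, 2023.

[9] C. Li, H. Wang, M. Wang, H. Wang. Communication efficient distributed learning for kernelized contextual bandits. NeurIPS, 2022.

[10] I. Kuzborskij, L. Cella, N. Cesa-Bianchi. Efficient linear bandits through matrix sketching. AISTATS, 2019.

[11] C. Chen, L. Luo, W. Zhang, Y. Yu, Y. Lian. Efficient and robust high-dimensional linear contextual bandits. IJCAI, 2020.

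[12] M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX/RANDOM, 2016.

[13] D. Calandriello, A. Lazaric, M. Valko. Second-order kernel online convex optimization with adaptive sketching. ICML, 2017.

[14] D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[15] D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.

[16] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.

[17] T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. Chicago J. Theor. Comput. Sci., 2012.

[18] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.

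[19] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[20] P. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. JCSS, 1998.

[21] Z. Bar-Yossef, T. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

[22] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

## A Appendix

### A.1 Notation in Proof

Entropy $H$ and mutual information $I$ are measured in nats. The transcript $\Pi_m$ of agent $m$ lists the times and bits of its contacts. We use the following consequence of the chain rule:
$$\text{if }\mathcal C\subseteq\mathcal G\text{ and }X\text{ is independent of }\mathcal G,\text{ then } I(X;\Pi\mid\mathcal C)\le I(X;\Pi\mid\mathcal G).\tag{1}$$

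### A.2 Technical Lemmas

**Lemma A.1.** Let $u\in\mathbb R^p$ and $N\in\mathbb R^{p\times k}$ be independent with standard Gaussian entries. Let $\Pi$ take finitely many values, and suppose $u$ and $N$ are also independent given $\Pi$. Then
$$\mathbb E\big\|N^\top\mathbb E[u\mid\Pi]\big\|^2\le 2k\,I(u;\Pi)+2I(N;\Pi).$$

*Proof.* Let $v$ be a column of $N$. Write $\bar u=\mathbb E[u\mid\Pi]$, $A=\mathrm{Cov}(u\mid\Pi)$ and $B=\mathrm{Cov}(v\mid\Pi)$. The two independence assumptions give
$$p=\mathbb E\langle u,v\rangle^2=\mathbb E\langle\bar u,v\rangle^2+\mathbb E[v^\top Av]\ge\mathbb E\langle\bar u,v\rangle^2+\mathbb E\operatorname{tr}(AB).$$
The eigenvalues of $AB$ are positive and $x\ge1+\ln x$, so $\operatorname{tr}(AB)\ge p+\ln\det A+\ln\det B$.

Gaussians maximize entropy for a given covariance. Hence $-\mathbb E\ln\det A\le2I(u;\Pi)$ and $-\mathbb E\ln\det B\le2I(v;\Pi)$. Therefore
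$$\mathbb E\langle\bar u,v\rangle^2\le2I(u;\Pi)+2I(v;\Pi).$$
Sum over the columns. They are independent, so the terms $I(v;\Pi)$ sum to at most $I(N;\Pi)$. ∎

**Lemma A.2 (rectangle property).** Fix all coins and a time. Suppose the agents' inputs do not depend on their actions.

(a) The event that the transcripts so far equal a possible value $(\pi_m)_m$ is an intersection of $M$ events. The $m$-th depends only on $\pi_m$ and agent $m$'s input.

(b) The event that agent $m$'s transcript equals $\pi_m$ is the intersection of an event about its input and an event about the other inputs.

*Proof.* By induction over the bits, a transcript occurs exactly when every party, fed the messages that the transcript lists, sends the messages that it lists. For (b), treat the server and the other agents as one party. ∎

In particular, conditioning on these transcripts preserves independence between the corresponding parties.

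**Lemma A.3 ([22]).** Let $G$ be an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$. Then $\mathbb E\|G\|\le\sqrt{n_1}+\sqrt{n_2}$. With probability at least $1-2e^{-t^2/2}$, all singular values are within $\sqrt{n_2}+t$ of $\sqrt{n_1}$.

The Gaussian Poincaré inequality gives $\mathrm{Var}\|G\|\le1$, so also $\mathbb E\|G\|^2\le3(n_1+n_2)$.

### A.3 The Hard Instance

Let $c_0\le1/100$ be a small constant, fixed in Section A.6. We may assume $l\le c_0d$, since replacing a larger $l$ by $\lfloor c_0d\rfloor$ changes only constants. Set
$$p=\lfloor d/2\rfloor,\qquad k=\lfloor d/(4l)\rfloor,\qquad n=\lfloor T/(Ml)\rfloor.$$
Then $25\le k\le p$, $lk\ge d/5$ and $p+lk+1\le d$.

For $i\in[l]$ and $m\in[M]$, draw independent standard Gaussian $N_i\in\mathbb R^{p\times k}$, $\xi_i\in\mathbb R^k$ and $u_{m,i}\in\mathbb R^p$. Put $v_i=N_i\xi_i$. In $\mathbb R^p\oplus(\mathbb R^k)^l\oplus\mathbb R$, define
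$$X_{m,i}=\Big(u_{m,i};\ \big(\mathbf 1\{j>i\}\,N_j^\top u_{m,i}/\sqrt p\big)_{j\le l};\ -\tfrac1d\textstyle\sum_{j<i}\langle u_{m,i},v_j\rangle\Big),$$
$$\Theta=\Big(\textstyle\sum_jv_j;\ (-\sqrt p\,\xi_j)_{j\le l};\ d\Big).$$
In their inner product, the middle block cancels the future phases and the last coordinate cancels the past ones. Hence
$$\langle X_{m,i},\Theta\rangle=\langle u_{m,i},v_i\rangle=\sqrt{pk}\,\mu_{m,i},\qquad \mu_{m,i}:=\langle g_{m,i},\xi_i\rangle,\qquad g_{m,i}:=\frac{N_i^\top u_{m,i}}{\sqrt{pk}}.$$
We have $\mathbb E\mu_{m,i}^2=\mathbb E\|g_{m,i}\|^2=1$ and $\mathbb E\mu_{m,i}^4=3(1+2/p)(1+2/k)\le4$. Hölder's inequality gives $\mathbb E|\mu_{m,i}|\ge1/2$.

Fix a signal level $s\in(0,1]$ and let $\Lambda=C\sqrt{\ln(Md)}$. Define
$$x_{m,i}=\frac{X_{m,i}}{\sqrt d\,\Lambda^3},\qquad \theta=\frac{s\sqrt d\,\Lambda^3}{\sqrt{npk}}\,\Theta,$$
so that $\langle x_{m,i},\theta\rangle=s\mu_{m,i}/\sqrt n$.

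There are $l$ phases. In phase $i$, the agents act in round-robin order, $n$ times each, and agent $m$ is offered $\{x_{m,i},-x_{m,i}\}$. Any remaining rounds offer $\{0\}$. The local rank is at most $l$.

**Norms.** The following variables are centered Gaussian, conditionally on the quantities in their variances. Here $\xi=(\xi_j)_j$.

- The entries of $u_{m,i}$ and $\xi_j$ have variance $1$.
- The entries of $N_j^\top u_{m,i}$ have variance $\|u_{m,i}\|^2$.
- The entries of $\sum_jv_j$ have variance $\|\xi\|^2$.
- The sum $\sum_{j<i}\langle u_{m,i},v_j\rangle$ has variance at most $\|u_{m,i}\|^2\|\xi\|^2$.

There are $O(Md^2)$ of them. So the event $\mathcal E$ that all lie within $\Lambda$ standard deviations has probability at least $1-1/256$.

On $\mathcal E$, every coordinate of $X_{m,i}$ is at most $\Lambda^3$ in absolute value, and $\|\Theta\|^2\le2d^2\Lambda^4$. Thus $\|x_{m,i}\|\le1$ and $\|\theta\|^2\le Cld\Lambda^{10}/n\le1$, by the assumption on $T$. Off $\mathcal E$ we still run the protocol, with agents rescaling any overlong arm to unit length. Its budgets continue to hold.

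**Observations.** By symmetry of the noise, we may generate the reward of $\pm x_{m,i}$ as $\pm(s\mu_{m,i}/\sqrt n+\eta_t)$. The agent then observes $s\mu_{m,i}/\sqrt n+\eta_t$ whichever arm it plays, so Lemma A.2 applies.

Let $W_{m,i}$ be $n^{-1/2}$ times the sum of the agent's noises in phase $i$, and set
$$Y_{m,i}=s\mu_{m,i}+W_{m,i}.$$
The deviations of these noises from their average are independent of all other variables. Collect all such deviations and all coins in $\omega$. Given $\omega$, the agent's input in phase $i$ is a function of $(X_{m,i},Y_{m,i})$. Up to the end of phase $i$, the execution depends on $\xi_i$ only through $(Y_{m,i})_m$.

**Regret.** Let $\sigma_{m,i}\in[-1,1]$ be the average sign played by agent $m$ in phase $i$, and define
$$\mathrm{Cor}=\frac1{Ml}\sum_{m,i}\mathbb E[\sigma_{m,i}\mu_{m,i}].$$
The regret equals $s\sqrt n\sum_{m,i}(|\mu_{m,i}|-\sigma_{m,i}\mu_{m,i})$. By Cauchy–Schwarz, the event $\mathcal E^c$ contributes at most $2\sqrt{1/256}=1/8$ to the expectation of each summand. Therefore
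$$\mathrm{Cor}\le\tfrac14\quad\Longrightarrow\quad\mathcal R\ge\tfrac18\,s\sqrt n\,Ml\ge c\,s\sqrt{MlT}.\tag{2}$$

### A.4 Analysis of Communication

Fix an agent $m$ and omit it from subscripts. Let $a_m$ and $b_m$ be its expected upload and download. Let $\Pi_{\le i}$ and $\Pi_{<i}$ be its transcript through phase $i$ and before phase $i$.

For the analysis, draw $O_i\in\mathbb R^{k\times(k-1)}$ so that $[\xi_i/\|\xi_i\|,\,O_i]$ is a Haar orthogonal matrix, independent of $\|\xi_i\|$ and of all variables drawn independently of $\xi_i$. Let $P_i$ be the projection onto $\operatorname{span}(u_1,\dots,u_{i-1})$. Let the columns of $Q_i$ be an orthonormal basis of the orthogonal complement, chosen as a function of $u_{<i}$. Define
$$\tilde u_i=Q_i^\top u_i,\qquad\tilde N_i=Q_i^\top N_iO_i,\qquad\tilde v_i=Q_i^\top v_i/\|\xi_i\|.$$
Let $\mathcal C_i'$ be the $\sigma$-field generated by
$$\omega,\quad(\xi_j,O_j,W_j)_{j\le l},\quad u_{<i},\quad P_iu_i,\quad(P_jN_j)_{j\le i},\quad v_{<i},\quad N_{>i}.$$
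Let $\mathcal C_i$ be generated by $\mathcal C_i'$ and $v_i$. We use two facts.

**(F1)** The agent's input through phase $i$ is a function of $\mathcal C_i$ and $\tilde u_i$. Apart from $Y_i$, it is a function of $\mathcal C_i'$ and $\tilde u_i$. The only entries to check are $N_j^\top u_{j'}$ for $j'<j\le i$, and these equal $(P_jN_j)^\top u_{j'}$.

**(F2)** The variables $\tilde u_i$, $\tilde N_i$ and $\tilde v_i$ are standard Gaussian. The vector $\tilde u_i$ is independent of $\mathcal C_i$, all $N_j$, and the other agents' variables taken together. The matrix $\tilde N_i$ is independent of $\mathcal C_i$, and $\tilde v_i$ is independent of $\mathcal C_i'$. These statements hold because orthogonal components of a standard Gaussian are independent.

**Lemma A.4.** There are numbers $I_i^\uparrow,I_i^\downarrow\ge0$ with $\sum_iI_i^\uparrow\le2a_m+1$ and $\sum_iI_i^\downarrow\le b_m$ such that
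$$I(\tilde u_i;\Pi_{\le i}\mid\mathcal C_i)\le I_i^\uparrow,\qquad I(\tilde N_i;\Pi_{\le i}\mid\mathcal C_i)\le I_i^\downarrow,\qquad I(\tilde v_i;\Pi_{<i}\mid\mathcal C_i')\le I_i^\downarrow.$$

*Proof. First inequality.* Let $\mathcal B$ be generated by all underlying random variables except this agent's $u_1,\dots,u_l$. Set $I_i^\uparrow=I(u_i;\Pi\mid\mathcal B,u_{<i})$. By (1) and the chain rule,
$$I(\tilde u_i;\Pi_{\le i}\mid\mathcal C_i)\le I(\tilde u_i;\Pi\mid\mathcal B,u_{<i},P_iu_i)\le I_i^\uparrow,\qquad\sum_iI_i^\uparrow\le H(\Pi\mid\mathcal B).$$
Given $\mathcal B$, the other inputs are fixed, so this agent's uploads, including round numbers, determine $\Pi$. Adding one flag bit per contact and one final flag gives a prefix-free code. Hence $H(\Pi\mid\mathcal B)\le2a_m+1$.

*Second inequality.* Let $\mathcal A$ be generated by $\omega$ and $(\xi_j,O_j,W_j,u_j,v_j,P_jN_j)_{j\le l}$. Given $\mathcal A$, the matrices $\tilde N_j$ are independent standard Gaussians. Moreover,
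$$N_j=P_jN_j+Q_j\tilde N_jO_j^\top+Q_jQ_j^\top v_j\xi_j^\top/\|\xi_j\|^2,$$
so $\mathcal A$ and $\tilde N_{>i}$ determine $\mathcal C_i$. Set $I_i^\downarrow=I(\tilde N_i;\Pi\mid\mathcal A,\tilde N_{>i})$. The inequality follows from (1).

The chain rule, taken in reverse phase order, gives $\sum_iI_i^\downarrow\le H(\Pi\mid\mathcal A)$. The agent's whole input is $\mathcal A$-measurable. So, given $\mathcal A$, its downloaded bits are a prefix-free code for $\Pi$, and $H(\Pi\mid\mathcal A)\le b_m$.

*Third inequality.* Nothing before phase $i$ depends on $(\xi_i,O_i)$. Swap the first two columns of $[\xi_i/\|\xi_i\|,O_i]$. This preserves the joint law, the field $\mathcal C_i'$ and the transcript $\Pi_{<i}$. It exchanges $\tilde v_i$ with the first column of $\tilde N_i$. Thus, using (1) again,
$$I(\tilde v_i;\Pi_{<i}\mid\mathcal C_i')\le I(\tilde N_i;\Pi_{<i}\mid\mathcal C_i')\le I_i^\downarrow.\qquad∎$$

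We now restore the agent index. Write $N=(N_j)_j$ and define
$$Z_{m,i}=W_{m,i}\,g_{m,i},\qquad\bar Z_{m,i}=\mathbb E[Z_{m,i}\mid\omega,N,\xi,\Pi_{m,\le i}],\qquad\psi=\min\Big\{1,\frac a{ld}+\frac b{d^2}+\frac ld\Big\}.$$
The vector $sZ_{m,i}$ is the score of the agent's data for $\xi_i$. The next lemma bounds how much of it reaches the server.

**Lemma A.5.** $\displaystyle\frac1{Ml}\sum_{m,i}\mathbb E\|\bar Z_{m,i}\|^2\le C\psi\ln(e/\psi)$.

*Proof.* Fix $m$ and omit it. By (F1), (F2) and Lemma A.2(b), $\tilde u_i$ and $N$ are independent given $\mathcal C_i$ and $\Pi_{\le i}$. Put
$$\bar u_i=\mathbb E[\tilde u_i\mid\mathcal C_i,\Pi_{\le i}],\qquad\hat g_i=\mathbb E[g_i\mid\mathcal C_i,\Pi_{\le i},N].$$
By Jensen's inequality, the component of $\hat g_i$ along $\xi_i$ has second moment at most $1/k$. The other components satisfy
$$\sqrt{pk}\,O_i^\top\hat g_i=O_i^\top N_i^\top P_iu_i+\tilde N_i^\top\bar u_i.$$
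The first term has second moment $(k-1)(i-1)\le kl$. Apply Lemma A.1 to the second, conditionally on $\mathcal C_i$. With Lemma A.4, this gives
$$\mathbb E\|\hat g_i\|^2\le\frac1k+\frac{2l}p+\frac{4I_i^\uparrow}p+\frac{4I_i^\downarrow}{pk}.$$
Also $\mathbb E\|\hat g_i\|^2\le1$. Hence its average over agents and phases is at most $C\psi$.

The variable $W_i$ is $\mathcal C_i$-measurable and independent of $g_i$. For any $\tau>0$, Jensen's inequality gives
$$\mathbb E\|\bar Z_i\|^2\le\mathbb E\big[W_i^2\|\hat g_i\|^2\big]\le\tau\,\mathbb E\|\hat g_i\|^2+\mathbb E\big[W_i^2\mathbf 1\{W_i^2>\tau\}\big]\le\tau\,\mathbb E\|\hat g_i\|^2+3e^{-\tau/4}.$$
Take $\tau=4\ln(e/\psi)$ and average. ∎

### A.5 Proof of the Correlation Bounds

**Lemma A.6.** $\mathrm{Cor}\le6s+Cs\sqrt{M\psi\ln(e/\psi)/k}$.

*Proof.* Fix a phase $i$ and omit it from $g,W,Y,Z,\sigma,\mu$. Condition on all underlying variables except $(\xi_i,O_i)$ and $(W_m)_m$. The vector $\xi_i-s\sum_{m'}W_{m'}g_{m'}$ is centered and jointly Gaussian with $(Y_m)_m$. Its covariance with $Y_m$ is $sg_m-sg_m=0$. So it is independent of $(Y_m)_m$, and hence of every $\sigma_m$. It follows that
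$$\mathbb E[\sigma_m\mu_m]=s\,\mathbb E\Big[\sigma_m\big\langle g_m,\textstyle\sum_{m'}Z_{m'}\big\rangle\Big].\tag{3}$$

Let $\mathcal H$ be generated by $\omega,N,\xi$ and all transcripts through phase $i$. By Lemma A.2(a), the collections $(u_{m,j},W_{m,j})_j$ are independent across agents given $\mathcal H$, and $\mathbb E[Z_m\mid\mathcal H]=\bar Z_m$. Write $\bar Z=\sum_m\bar Z_m$. This independence has two consequences.

First, $\mathbb E\langle\bar Z_m,\bar Z_{m'}\rangle=\mathbb E\langle Z_m,Z_{m'}\rangle=0$ for $m\ne m'$. Thus $\mathbb E\|\bar Z\|^2=M\chi_i$, where $\chi_i=\frac1M\sum_m\mathbb E\|\bar Z_m\|^2\le1$.

Second, $\sigma_mg_m$ is a function of $\mathcal H$ and agent $m$'s variables. So in (3) we may replace $Z_{m'}$ by $\bar Z_{m'}$ for each $m'\ne m$. By Cauchy–Schwarz,
$$\mathbb E[\sigma_m\mu_m]=s\,\mathbb E\big[\sigma_m\langle g_m,\bar Z+Z_m-\bar Z_m\rangle\big]\le s\,\mathbb E|\langle g_m,\bar Z\rangle|+s.$$

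Let $G=\frac1M\sum_mg_mg_m^\top$. Expressed in an orthonormal basis of the range of $N_i$, the projections of the vectors $u_{m,i}$ form an $M\times k$ standard Gaussian matrix independent of $N_i$. Lemma A.3 gives
$$\mathbb E\|G\|\le\frac{9(M+k)(p+k)}{Mpk}\le18\Big(\frac1k+\frac1M\Big).$$
Since $\frac1M\sum_m|\langle g_m,\bar Z\rangle|\le\|G\|^{1/2}\|\bar Z\|$, Cauchy–Schwarz yields
$$\frac1M\sum_m\mathbb E[\sigma_m\mu_m]\le s+s\sqrt{18(1+M/k)\chi_i}\le6s+5s\sqrt{M\chi_i/k}.$$
Average over $i$, using concavity and Lemma A.5. ∎

The other two bounds use one observation. Fix $m$ and $i$, and let $\sigma\in[-1,1]$ depend on $W_{m,i}$ only through $Y_{m,i}$. The total variation distance between $\mathcal N(s\mu,1)$ and $\mathcal N(0,1)$ is at most $s|\mu|/2$. Therefore
$$\text{replacing }Y_{m,i}\text{ by }W_{m,i}\text{ changes }\mathbb E[\sigma\mu_{m,i}]\text{ by at most }s\,\mathbb E\mu_{m,i}^2=s.\tag{4}$$

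**Lemma A.7.** If $\zeta:=\frac{a+b}{ld}+\frac ld\le1$, then $\mathrm{Cor}\le s+C\zeta^{1/4}$.

*Proof.* Fix $m$ and $i$, and omit $m$. Let $\tau=p\sqrt\zeta$, and let $K_i$ be the expected number of bits that the agent exchanges in phase $i$. We modify the execution twice.

First, cut off the agent's communication before its count in phase $i$ exceeds $\tau$, and let it play $+x_{m,i}$ afterwards. This changes its actions with probability at most $K_i/\tau$. So it changes the correlation by at most $2\sqrt{K_i/\tau}$.

Second, replace $Y_i$ by $W_i$. By (4), this costs at most $s$. Let $\sigma'$ be the resulting average sign and $\Pi'$ the resulting transcript through phase $i$.

By (F1), the agent's input is now a function of $\mathcal C_i'$ and $\tilde u_i$. By (F2) and Lemma A.2(b), $\tilde u_i$ and $\tilde v_i$ are independent given $\mathcal C_i'$ and $\Pi'$.

The part of $\Pi'$ in phase $i$ has entropy at most $2\tau+1$. Given $\mathcal C_i'$, the earlier part carries no information about $\tilde u_i$. By Lemma A.4, it carries at most $I_i^\downarrow$ about $\tilde v_i$. Lemma A.1 with one column gives
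$$\mathbb E\big\langle\tilde u_i,\mathbb E[\tilde v_i\mid\mathcal C_i',\Pi']\big\rangle^2\le2I_i^\downarrow+8\tau+4.$$

Now $\sqrt{pk}\,\mu_i=\|\xi_i\|\langle\tilde u_i,\tilde v_i\rangle+\langle P_iu_i,v_i\rangle$, and the last term has second moment at most $kl$. The sign $\sigma'$ is a function of $(\mathcal C_i',\Pi',\tilde u_i)$. Conditioning on these and applying Cauchy–Schwarz gives
$$\mathbb E[\sigma_i\mu_i]\le s+2\sqrt{K_i/\tau}+\sqrt{(2I_i^\downarrow+8\tau+4)/p}+\sqrt{l/p}.$$
Over agents and phases, $K_i$ averages at most $(a+b)/l$ and $I_i^\downarrow$ averages at most $b/l$. By concavity, each of the last three terms averages $O(\zeta^{1/4})$. ∎

**Lemma A.8.** $\mathrm{Cor}\le s+2\sqrt{\min\{b,q\}/l}$.

*Proof.* Fix $m$ and $i$. Let $\sigma^\circ$ be the average sign if the agent follows the protocol until its first download bit of phase $i$ is due, and plays $+x_{m,i}$ afterwards. With $Y_{m,i}$ replaced by $W_{m,i}$, the pair $(\sigma^\circ,g_{m,i})$ is independent of $\xi_i$, so the correlation is zero. By (4), $\mathbb E[\sigma^\circ\mu_{m,i}]\le s$.

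If $\pi_{m,i}$ is the probability of a download in that phase, then $\mathbb E[\sigma_{m,i}\mu_{m,i}]\le s+2\sqrt{\pi_{m,i}}$. Finally, $\sum_{m,i}\pi_{m,i}\le M\min\{b,q\}$, and concavity finishes the proof. ∎

### A.6 Proof of Theorem 5.1

Choose $c_0\le1/256$ so that $C(2c_0)^{1/4}\le1/8$, where $C$ is the constant of Lemma A.7.

For (ii), take $s=1/8$. If $a+b\le c_0ld$, then $\zeta\le2c_0$ and Lemma A.7 gives $\mathrm{Cor}\le1/4$. If $\min\{b,q\}\le c_0l$, Lemma A.8 gives the same. In both cases (2) proves the claim.

For (i), part (ii) lets us assume $a+b>c_0ld$. Then $l/d\le(a+b)/(c_0d^2)$, so $\psi\le C\phi$. Take
$$s=c\min\left\{1,\sqrt{\frac k{M\phi\ln(e/\phi)}}\right\}$$
with $c$ small enough that Lemma A.6 gives $\mathrm{Cor}\le1/4$. The claim follows from (2) and $lk\ge d/5$. ∎

### A.7 Proof of Lemma 4.1

**Order of exposure.** Number the contacts in time order. Let $\mathcal F_j$ be generated by the action coins of all rounds, together with the noises, sampling coins and rounding coins of the first $j$ uploaded batches.

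Between contacts, an agent's actions and trigger do not use its rewards, and the instance is fixed in advance. So $\mathcal F_j$ determines whether contact $j+1$ occurs, which agent makes it, and the arms in its batch. The noises of that batch have not been exposed. Given $\mathcal F_j$, they are independent and centered, with variance at most $1$.

Condition on $\mathcal F_j$, and mark values after the next contact by primes. Define
$$S=f-V\theta,\qquad\Psi=2\|S\|_{V^{-1}}^2+\sum_m\|w_m-\theta\|_{A_m}^2,$$
where $(A_m,w_m)$ is the current state of agent $m$. Initially $\Psi\le3$. For the contacting agent, write
$$\Delta=w-\theta,\quad U=\sum_{t\in B}\bar x_t\bar x_t^\top,\quad\delta=\langle z,\Delta\rangle,\quad\beta_0=\langle z,V'^{-1}S'\rangle,\quad\beta=y-\langle z,\theta\rangle.$$
Thus $\beta$ is $\beta_0$ plus a centered rounding error.

We have $\|z^0\|_{A^{-1}}^2=L\in[\alpha,2\alpha]$ and $\|z-z^0\|_{A^{-1}}\le\rho\sqrt{dM}\le1/100$. Consequently,
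$$0.008\le\|z\|_{A^{-1}}^2\le\tfrac1{32},\qquad\mathbb E[zz^\top]=U+R\quad\text{with}\quad0\preceq R\preceq\rho^2I.\tag{5}$$
Since $V\succeq A$, also $\|z\|_{V^{-1}}^2\le1/32$.

**The agent.** The vector $w'$ minimizes $v\mapsto\|v-w\|_A^2+(y-\langle z,v\rangle)^2$. Evaluating this quadratic at $\theta$ gives
$$\|w'-\theta\|_{A'}^2=\|\Delta\|_A^2+\beta^2-\frac{(\beta-\delta)^2}{1+\|z\|_{A^{-1}}^2}\le\|\Delta\|_A^2+\tfrac32\beta^2-\tfrac14\delta^2.\tag{6}$$
The inequality uses $(\beta-\delta)^2\ge\delta^2/2-\beta^2$.

**The server.** The Sherman–Morrison formula gives
$$\|S'\|_{V'^{-1}}^2=\|S'\|_{V^{-1}}^2-(1+\|z\|_{V^{-1}}^2)\beta_0^2\le\|S'\|_{V^{-1}}^2-\beta_0^2.$$
With $\bar\eta_t=\bar r_t-\langle\bar x_t,\theta\rangle$,
$$S'-S=\sum_{t\in B}\bar x_t\bar\eta_t+(z\delta-U\Delta)+(\text{rounding error of }h).$$
The three terms are uncorrelated, and their means are $0$, $R\Delta$ and $0$. By (5) and $V\succeq I$,
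$$\mathbb E\|S'\|_{V'^{-1}}^2\le\|S+R\Delta\|_{V^{-1}}^2+\mathbb E\|z\|_{V^{-1}}^2+\tfrac1{32}\mathbb E\delta^2+d\rho^2-\mathbb E\beta_0^2.\tag{7}$$
By Young's inequality and the choice of $\rho$,
$$2\|S+R\Delta\|_{V^{-1}}^2\le2(1+\tfrac1T)\|S\|_{V^{-1}}^2+2(1+T)\rho^4M\|\Delta\|_A^2\le2\|S\|_{V^{-1}}^2+\Psi/T.$$

**Summation.** Add (6) to twice (7), and use $\mathbb E\beta^2\le\mathbb E\beta_0^2+\rho^2$. This gives
$$\mathbb E\big[\Psi'+\tfrac18\delta^2+\tfrac12\beta_0^2\big]\le(1+\tfrac1T)\Psi+2\,\mathbb E\|z\|_{V^{-1}}^2+\tfrac1T.$$
There are at most $T$ contacts. Over all of them, $\sum\|z\|_{V^{-1}}^2\le2\ln\det V_{\rm end}$, and $\mathbb E\sum\|z\|^2\le2T$ by (5). Jensen's inequality gives $\mathbb E\ln\det V_{\rm end}\le d\ln(1+2T/d)$. Unrolling the recursion, with $(1+1/T)^T\le e$, yields
$$\mathbb E\Big[\Psi_{\rm end}+\sum\delta^2+\sum\beta_0^2\Big]\le Cd\ln T.\tag{8}$$

An uploaded batch contributes $\|\Delta\|_U^2\le\mathbb E[\delta^2\mid\mathcal F_j]$ to the sum in the lemma. The final unsent batch of agent $m$ has $L<\alpha$, so it contributes at most $\alpha\|w_m-\theta\|_{A_m}^2$. These last terms sum to at most $\Psi_{\rm end}$. The lemma follows from (8). ∎

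### A.8 Proof of Theorem 5.2

We analyze the uncapped algorithm, then show that the caps are rarely reached.

**Contacts and word lengths.** Consider the sums
$$\sum\|z^0\|^2,\qquad\sum\delta^2,\qquad\sum\beta_0^2,\qquad\sum_t\eta_t^2,\qquad\sum_t\langle\bar x_t,w_t-\theta\rangle^2.$$
By Section A.7, each has expectation $O(T^2)$. By Markov's inequality, all are $O(T^3)$ on an event $\mathcal G$ of probability at least $1-1/T$.

On $\mathcal G$, every transmitted number is at most $T^C$ in absolute value, because $\|z\|\le\|z^0\|+1$, $|y|\le\|z\|+|\beta_0|+1$, and
$$\|h\|\le\sum_t\big(|\eta_t|+|\langle\bar x_t,w_t-\theta\rangle|\big)+\|z\|(\|z\|+|\delta|)+1.$$
Each number is a multiple of $\rho$, so it takes $O(\ln T)$ bits.

By (5), every contact multiplies the agent's $\det A$ by at least $1.008$. Its vectors $z^0$ span at most $l$ dimensions, and $zz^\top\preceq2z^0z^{0\top}+2d\rho^2I$. Hence on $\mathcal G$,
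$$\ln\det(MA)\le2MTd^2\rho^2+l\ln(1+CMT^3)=O(l\ln T).$$
So each agent makes $O(l\ln T)$ contacts, and the capped and uncapped algorithms coincide on $\mathcal G$. The caps enforce the stated budgets on every execution. They add at most $2T\Pr(\mathcal G^c)\le2$ to the expected regret.

**Regret.** Every forced round triggers a contact and costs at most $2$. Forced rounds therefore contribute $O(Ml\ln T)$ in expectation.

For any other round we use the argument of [15]. Let $\Sigma=\mathbb E_\nu[xx^\top]$, inverted on $\operatorname{span}D_t$. Let $\Delta=w_t-\theta$, and let $x^*$ be an optimal arm. Moving mass from $\nu$ toward $x^*$ cannot increase the objective in step 2, so
$$\langle x^*,w_t\rangle-\mathbb E_\nu\langle x,w_t\rangle\le\frac{\kappa-\|x^*\|_{\Sigma^{-1}}^2}\gamma.$$
It follows that
$$\langle x^*,\theta\rangle-\mathbb E_\nu\langle x,\theta\rangle\le\frac{\kappa-\|x^*\|_{\Sigma^{-1}}^2}\gamma+\big(\|x^*\|_{\Sigma^{-1}}+1\big)\|\Delta\|_\Sigma\le\frac{\kappa+1}\gamma+\frac\gamma2\,\mathbb E_\nu\langle x,\Delta\rangle^2.$$
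In these rounds $\bar x_t=x_t$. By Lemma 4.1, their expected regret is at most $(\kappa+1)T/\gamma+C\gamma d\ln T$. The choice of $\gamma$ completes the proof. ∎

### A.9 Proof of Corollary 5.3

For (a), let $d'=\lceil C(r+\ln T)\rceil$. If $d'\ge d$, apply Theorem 5.2 directly. Otherwise, use shared randomness to draw $\Phi\in\mathbb R^{d'\times d}$ with independent $\mathcal N(0,1/d')$ entries.

The span of all arms is fixed in advance and has dimension at most $r$. By Lemma A.3, with probability at least $1-1/T$, all singular values of $\Phi$ on this span lie in $[1/2,3/2]$. On that event, the arms $\Phi x/2$ lie in the unit ball and have local rank $l$. Their mean rewards are linear with a parameter of norm at most $4$.

Divide the rewards by $4$ and apply Theorem 5.2 in dimension $d'$. The failure event adds at most $2$ to the expected regret, and $Ml\le\sqrt T$ absorbs the additive term.

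For (b), apply Theorem 5.1 inside a fixed $r$-dimensional subspace. If the constant in the condition on $F$ is small enough, $F\sqrt{rT}$ lies below the bound $c\sqrt{MlT}$ of that theorem. Part (ii) then gives $b,q\ge cl$. Part (i) gives $\phi\ln(e/\phi)\ge c/F^2$ for $\phi=\min\{1,\ a/(lr)+b/r^2\}$. This implies $\phi\ge c/(F^2\ln(eF))$. ∎
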